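\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Fb}{\bar F}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title{On the Optimal Extrapolation of Quantile Contributions Under a Stochastic Tail Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under a power law tail with exponent $1<\alpha<2$, the sample share of the top centile converges at the slow rate $n^{-(1-1/\alpha)}$. Taleb and Douady proposed to extrapolate the tail instead, treating the exponent as random. We determine how much this can achieve. When the tail is an arbitrary mixture of power laws with exponents at least $\alpha$, the minimax error has the exact order $n^{-\theta}$, where $\theta=\frac{2}{\pi}\arcsin\sqrt{1-1/\alpha}$. This is polynomially faster than the sample share for every such $\alpha$. An explicit estimator attains the rate for the entire distribution in Wasserstein distance, hence at once for all top shares, the Gini index, and the expected concentration in populations of every size. Ignorance of $\alpha$ costs only a constant factor. For a general compact set of possible exponents the rate is given by a hitting probability, and the parametric exponent $1/2$ survives only for sets of capacity zero.
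\end{abstract}

\section{Introduction}

Since Pareto, the usual way to describe a fat-tailed population has been to report how much of the total belongs to its top few percent. Taleb and Douady \cite{TD} showed how poorly a sample measures this quantity. For a Pareto exponent of $1.1$ the top centile holds 66\% of the total, while their simulations average 61\% with a hundred million observations.

The remedy they suggest is to extend the tail beyond the data. Since they distrust any single fitted exponent, they propose to average over exponents, a ``stochastic alpha'' studied further in \cite{T16}. They give no estimator for this model, and it is not clear that a good one exists: the law of the exponent is an infinite-dimensional unknown, whose density can be recovered only at logarithmic rates \cite{RR}.

Let $X>0$ have law $F$, survival function $\Fb$ and finite mean $\mu(F)$. For $0<q<1$ its \emph{quantile contribution} is
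\begin{equation}\label{kappa}
\kappa_q(F)=\frac{\int_{1-q}^1F^{-1}(p)\,dp}{\mu(F)}=1-\frac{D(F)}{\mu(F)},
\end{equation}
where $D(F)=\int_0^\infty(\Fb(x)-q)_+\,dx$. We observe independent copies $X_1,\dots,X_n$, with empirical law $F_n$. Under a Pareto law with $1<\alpha<2$, the sample share $\kappa_q(F_n)$ inherits the stable fluctuations of the sample mean. Its error is of order $n^{-\gamma}$, with $\gamma=1-1/\alpha$.

We shall prove that, when the exponent is random and at least $\alpha$, the best possible error is of order $n^{-\theta(\alpha)}$, where
\begin{equation}\label{theta}
\theta(\alpha)=\frac2\pi\arcsin\sqrt{\gamma}=\frac1\pi\arccos\Big(\frac2\alpha-1\Big).
\end{equation}
One has $\gamma<\theta<1/2$. Extrapolation therefore gains a power of $n$ without any assumption on the shape of the mixing law, but no method recovers the accuracy of a parametric fit.

\section{Estimation For Mixed Pareto-Tailed Distributions}

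Choose units so that the power law regime begins at $1$. For a closed set $K\subset(1,\infty)$, let $\mathcal P(K)$ be the class of Pareto mixtures
\begin{equation}\label{mix}
\Fb(x)=\int_Kx^{-a}\,\sigma(da),\qquad x\ge1,
\end{equation}
where $\sigma$ is any probability measure on $K$. For fixed $q$, the minimax error is
\[
\mathcal R_n(K)=\inf_{\tilde\kappa}\sup_{F\in\mathcal P(K)}\E|\tilde\kappa-\kappa_q(F)|,
\]
the infimum being over all estimators.

Our main upper bounds hold on a larger class. For $M\ge1$, let $\mathcal S_\alpha(M)$ consist of the laws on $(0,\infty)$, arbitrary below $1$, that satisfy \eqref{mix} with $K=[\alpha,\infty)$ and a \emph{signed} measure $\sigma$ of total variation at most $M$.\footnote{The Student, Fr\'echet, Dagum and Singh--Maddala tails are absolutely convergent series of powers beyond a suitable cut point. They are thus of this form, as are their mixtures over compact parameter sets. So are the tails $x^{-\alpha}(1+\log x)^{-p}$, $p>0$, which are gamma mixtures.} These laws satisfy
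\begin{equation}\label{env}
\Fb(x)\le Mx^{-\alpha},\qquad x\ge1.
\end{equation}

We estimate the whole law, in the Wasserstein distance
\[
W(F,G)=\int_0^\infty|\Fb-\bar G|\,dx=\int_0^1|F^{-1}-G^{-1}|\,dp.
\]
This distance controls concentration. Applying the inequality
\[
\Big|\frac{x}{x+y}-\frac{x'}{x'+y'}\Big|\le\frac{|x-x'|+|y-y'|}{x+y}
\]
to the amounts held by the top and the bottom gives
\begin{equation}\label{lip}
\sup_q|\kappa_q(F)-\kappa_q(G)|\le W(F,G)/\mu(F).
\end{equation}
The Gini index, $2\int_0^1\kappa_q\,dq-1$, is then controlled too. Next let $\kappa_{q,N}(F)$ be the expected share of the $\lceil qN\rceil$ largest among $N$ independent draws. If $X\ge x_{\min}>0$ under $F$, couple the two populations through their quantile functions. The same inequality gives
\begin{equation}\label{lipN}
\sup_{q,N}|\kappa_{q,N}(F)-\kappa_{q,N}(G)|\le W(F,G)/x_{\min}.
\end{equation}

\subsection{Bias and Variance of a Least Squares Tail}

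For a function $h$ on $[1,\infty)$, put
\[
h^*(z)=\int_1^\infty h(x)x^{z-1}dx,\quad \|h\|_s^2=\int_1^\infty|h|^2x^{2s-1}dx.
\]
The transform of $x^{-a}$ is $1/(a-z)$, and Plancherel's identity reads $\|h\|_s^2=\frac1{2\pi}\int_{\mathbb R}|h^*(s+it)|^2dt$.

Fix $b\in(1,2)$ and distinct real \emph{nodes} $a_1,\dots,a_m\ge b$. Let $\Pi$ be the orthogonal projection, for the norm $\|\cdot\|_{b/2}$, onto the span of the $x^{-a_j}$. Since $\langle h,x^{-a}\rangle=h^*(b-a)$, the function $\Pi h$ is the unique member of the span whose transform agrees with $h^*$ at the points $b-a_j$.

Our estimate of the tail is $\Pi\Fb_n=\sum_k\hat\sigma_kx^{-a_k}$. Its coefficients solve the linear system
\[
\sum_{k=1}^m\frac{\hat\sigma_k}{a_j+a_k-b}=\frac1n\sum_{i=1}^n\int_1^{X_i\vee1}x^{b-a_j-1}dx,\quad j\le m.
\]
Its behavior is governed by the Blaschke product
\[
B(z)=\prod_{j=1}^m\frac{a_j-z}{a_j+z-b}.
\]
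One checks factor by factor that $B(z)B(b-z)=1$, that $|B|=1$ on the line $\re z=b/2$, and that for $s>b/2$ the modulus $|B(s+it)|$ is at most $1$ and increases with $|t|$.

For $b/2<\re z<b$ and $s>0$, define
\[
\rho_z(a)=\frac{1-B(a)/B(z)}{a-z},\quad J_z(s)=\int_{\mathbb R}|\rho_z(s+iy)|^2\frac{dy}{2\pi}.
\]
Let $\xi_X=\Pi\mathbf 1_{\{x<X\}}$, so that $\Pi\Fb_n=\frac1n\sum_i\xi_{X_i}$ and $\E\xi_X=\Pi\Fb$.

\begin{proposition}\label{P1}
Let $b/2<\re z<b$.

(i) For real $a\ge b$,
\[
(x^{-a}-\Pi x^{-a})^*(z)=\frac{B(a)}{B(z)(a-z)}.
\]

(ii) $J_z$ is nonincreasing, and
\[
J_z(b/2)=\frac{|B(z)|^{-2}-1}{2\re z-b}.
\]

(iii) Under \eqref{env}, $\E|\xi_X^*(z)|^2\le\frac{4M}{\alpha}J_z(\alpha/2)$.

(iv) For $0<s<b/2$,
\[
|\xi_X^*(z)|^2\le\frac{X^{2s}}{2s}\,\frac{J_z(b/2)}{B(b-s)^2}.
\]
\end{proposition}

\begin{proof}
As a function of $z$, $\rho_z(a)$ is rational, vanishes at infinity, and has at most simple poles, located at the nodes. So it is the transform of a member of the span. It equals $1/(a-z)$ at the points $b-a_j$, where $1/B$ vanishes. Hence $(\Pi x^{-a})^*(z)=\rho_z(a)$, which is (i).

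The number $(\Pi h)^*(z)$ is a linear combination of the $h^*(b-a_j)$. Thus $(\Pi h)^*(z)=\int_1^\infty hg\,dx/x$, where $g$ is a combination of the bounded functions $x^{b-a_j}$, with coefficients depending on $z$. Taking $h=x^{-a}$ and continuing analytically, we get $g^*(-a)=\rho_z(a)$ for $\re a>0$. Therefore
\begin{equation}\label{g}
J_z(s)=\|g\|_{-s}^2,\qquad \xi_X^*(z)=\int_1^{X\vee1}g(x)\frac{dx}x.
\end{equation}
In particular $J_z$ is nonincreasing. On the line $\re a=b/2$,
\[
|a-z|^2|\rho_z(a)|^2=1-2\re\frac{B(a)}{B(z)}+|B(z)|^{-2}.
\]
The right side is bounded and harmonic in $\re a>b/2$, so Poisson's formula gives (ii).

For (iii), let $H(x)=\int_1^x|g(y)|\,dy/y$, which is $O(\log x)$, and let $I=\int_1^\infty H|g|x^{-\alpha-1}dx$. Then
\[
\E H(X\vee1)^2=\int_1^\infty2H|g|\Fb\,\frac{dx}x\le2MI.
\]
Integration by parts gives $\int_1^\infty H^2x^{-\alpha-1}dx=2I/\alpha$. By Cauchy--Schwarz, $I^2\le(2I/\alpha)J_z(\alpha/2)$, and (iii) follows.

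For (iv), Cauchy--Schwarz in \eqref{g} gives $|\xi_X^*(z)|^2\le J_z(s)X^{2s}/(2s)$. The function
\[
a\mapsto\frac{\rho_z(a)}{B(a)}=\frac{1/B(a)-1/B(z)}{a-z}
\]
is the transform of some $h$ in the complex span, and $\|h\|_s^2\le\|h\|_{b/2}^2=J_z(b/2)$. On $\re a=s$ we have $|B(a)|=1/|B(b-a)|\le1/B(b-s)$. Hence $J_z(s)\le J_z(b/2)/B(b-s)^2$.
\end{proof}

To obtain a probability law, let $S$ equal $\Fb_n$ on $(0,1)$ and $\Pi\Fb_n$ on $[1,\infty)$. Truncate its values to $[0,1]$ and take the decreasing rearrangement. The result is the survival function of a law $\tilde F$. Both operations are contractions in $L^1$ and leave $\Fb$ unchanged, so
\begin{equation}\label{rearr}
\E W(\tilde F,F)\le n^{-1/2}+\E\int_1^\infty|S-\Fb|\,dx.
\end{equation}

\subsection{Mixtures That a Sample Cannot Tell Apart}

The same product $B$ also limits what any estimator can do.

\begin{proposition}\label{P2}
Let $\alpha=\min K<2$. Take $b=\alpha$ and any nodes in $K$, and put $\Lambda=\sum_ja_j^{-2}|B'(a_j)|^{-1}$. Then
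\[
\mathcal R_n(K)\ge c\,\frac{1/B(1)-C}{\Lambda+\sqrt n},
\]
where $c,C>0$ depend only on $\alpha$ and $q$. The same bound holds for estimating the mean or the Gini index.
\end{proposition}

\begin{proof}
Since $1/B(z)=B(\alpha-z)$, the rational function $(1/B(z)-B(\alpha))/z$ has no pole at $0$. By partial fractions it is the transform of
\[
\phi(x)=\sum_{j=1}^m\sigma_ja_jx^{-a_j},\qquad\sigma_j=-\frac1{a_j^2B'(a_j)}.
\]
On $\re z=\alpha/2$ its modulus is at most $2/|z|$, so $\|\phi\|_{\alpha/2}^2\le4/\alpha\le4$.

Put $\sigma_0=\sum_{j\ge1}\sigma_j=\langle\phi,x^{-\alpha}\rangle$. The function $\psi=\phi-\sigma_0\alpha x^{-\alpha}$ is orthogonal to $x^{-\alpha}$. By Pythagoras, $\|\psi\|_{\alpha/2}\le2$ and $|\sigma_0|\le2$. The signed measure $\nu=\sum_{j\ge1}\sigma_j\delta_{a_j}-\sigma_0\delta_\alpha$ has mass zero and total variation $\|\nu\|\le\Lambda+2$.

Let $\varepsilon=1/(4\Lambda+4\sqrt n)$, and let $F_\pm\in\mathcal P(K)$ have the mixing laws
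\[
\varepsilon\nu^\pm+(1-\varepsilon\|\nu\|/2)\,\delta_\alpha,
\]
where $\nu^\pm$ are the positive and negative parts of $\nu$. Their densities are at least $\frac12x^{-\alpha-1}$ and differ by $\varepsilon\psi(x)/x$. Hence
\[
\chi^2(F_+,F_-)\le2\varepsilon^2\|\psi\|_{\alpha/2}^2\le\frac1{2n}.
\]
The two $n$-samples have $\chi^2$ divergence at most $e^{1/2}-1<1$, so their total variation distance is at most $1/2$. By Le Cam's two-point bound, $\mathcal R_n(K)\ge\frac14|\kappa_q(F_+)-\kappa_q(F_-)|$.

The two means lie in $[1,\alpha/(\alpha-1)]$, and
\[
\mu(F_+)-\mu(F_-)=\varepsilon\psi^*(1)\ge\varepsilon\big(1/B(1)-C\big).
\]
On the other hand $\sup|\Fb_+-\Fb_-|\le\varepsilon\int_1^\infty|\psi|\,dx/x\le2\varepsilon$, and $\Fb_\pm(x)\le q$ for $x\ge1/q$. So $|D(F_+)-D(F_-)|\le2\varepsilon/q$, while $D(F_\pm)\ge1-q$. Formula \eqref{kappa} now gives the claim, with a larger $C$. For the Gini index, which equals $1-\int_0^\infty\Fb^2dx/\mu$, replace $D$ by $\int_0^\infty\Fb^2dx$. This is at least $1$ and also changes by $O(\varepsilon)$.
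\end{proof}

\section{An Arcsine Law For Measuring Inequality}

It remains to choose nodes for which the two propositions meet. Let $\lambda=(\log n)/\pi$, $m=\lceil2\lambda^2\rceil$, and
\begin{equation}\label{nodes}
a_j=b\cosh^2\frac{\tau_j}2,\qquad\tau_j=\frac{(j-\frac12)\pi}{\lambda}.
\end{equation}

\begin{theorem}\label{T1}
Let $1<\alpha<2$, and let $\tilde F$ be built on the nodes \eqref{nodes} with $b=\alpha$. There are $C=C(\alpha,M)$ and $c=c(\alpha,q)>0$ such that, for all large $n$,
\begin{align*}
\sup_{F\in\mathcal S_\alpha(M)}\E W(\tilde F,F)&\le Cn^{-\theta(\alpha)},\\
\mathcal R_n([\alpha,\infty))&\ge cn^{-\theta(\alpha)}.
\end{align*}
Over $\mathcal P([\alpha,\infty))$, the minimax error has the exact order $n^{-\theta(\alpha)}$ for each of the following: a given top share, all top shares in the uniform norm, the Gini index, the mean, and the law in the distance $W$.
\end{theorem}

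In other words, up to constants, $n$ observations used in this way are worth $n^{\theta/\gamma}$ observations used in the sample share. Table~\ref{tab} gives some values.

\begin{table}[h]
\centering
\caption{Exponents of the Sample Share and of the Optimal Estimator}
\label{tab}
\begin{tabular}{l|ccc}
$\alpha$&$\gamma$&$\theta$&$\theta/\gamma$\\\hline
1.05&0.048&0.140&2.94\\
1.1&0.091&0.195&2.14\\
1.2&0.167&0.268&1.61\\
4/3&0.250&0.333&1.33\\
1.5&0.333&0.392&1.18\\
1.75&0.429&0.454&1.06
\end{tabular}
\end{table}

\begin{proof}
We keep the letter $b$, for later use. Throughout, $n$ is large, and the positive constants $c,C$ may change from line to line. All estimates are uniform for $b$ in a compact subset of $(1,2)$. The sign $\asymp$ means equality up to such constants.

\emph{Step 1: the size of $B$.} Put $w=2z/b-1$ and $w_j=\cosh\tau_j$. Then $B=\prod_{j\le m}(w_j-w)/(w_j+w)$. Let $B_\infty$ be the same product over all $j\ge1$. It converges because $\sum1/w_j<\infty$. We compare it with
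\[
R(w)=\cosh(\lambda\arccos w).
\]
As $\cosh$ is even, $R$ is analytic off $(-\infty,-1]$, and $R(\cosh\tau)=\cos\lambda\tau$. For $\re w\ge0$ let $u=u(z)=\re\arccos w\in[0,\pi/2]$. Then
\[
\sinh\lambda u\le|R|\le\cosh\lambda u,
\]
and $u=\pi/2$ on the imaginary axis. The zeros of $R$ are the $w_j$, and they are simple.

A bounded analytic function in a half-plane is the product of a Blaschke product, a singular inner factor and an outer factor \cite[Ch.~II]{Gar}. Since $R$ continues analytically across the imaginary axis, its singular factor is $e^{-dw}$ with $d\ge0$. Since $R$ does not tend to $0$ along the positive axis, $d=0$. So $\log|R/B_\infty|$ is the Poisson integral of its boundary values, and
\[
\sinh(\lambda\pi/2)\le|R/B_\infty|\le\cosh(\lambda\pi/2),\qquad\re w\ge0.
\]
Both bounds are of order $\sqrt n$. Moreover $w_{m+1}\ge n^2/2$ and $\sum_{j>m}1/w_j\le C\lambda/n^2$, so $|B|\asymp|B_\infty|$ for $|w|\le n$. Using also $|B|\ge|B_\infty|$, we obtain on $\re w\ge0$:
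\begin{equation}\label{BR}
\begin{aligned}
|B|&\ge cn^{-1/2}|R|&&\text{everywhere},\\
|B|&\le Cn^{-1/2}|R|&&\text{if }|w|\le n.
\end{aligned}
\end{equation}
By \eqref{theta}, $u(1)=\pi\theta(b)$. Also $|R|\le1$ and $|B|\le1$ for real $w\ge1$. Hence
\begin{equation}\label{B1}
B(1)\asymp n^{\theta(b)-1/2},\qquad\sup_{a\ge b}\frac{B(a)^2}{a}\le\frac Cn.
\end{equation}
Finally, if $w=\cos(u+iu')$ then $\re w=\cos u\cosh u'$ and $|\im w|\le|\sinh u'|\le|w|$. Therefore
\begin{equation}\label{cos}
\frac{\re w}{1+|w|}\le\cos u\le\frac{\re w}{\sqrt{1+(\im w)^2}}.
\end{equation}

\emph{Step 2: the lower bound.} By \eqref{BR},
\[
|B'(a_j)|\ge cn^{-1/2}|R'(w_j)|=cn^{-1/2}\lambda/\sinh\tau_j.
\]
So $\Lambda\le C\sqrt n\,\lambda^{-1}\sum_je^{-\tau_j}\le C\sqrt n$. By \eqref{B1}, $1/B(1)\asymp n^{1/2-\theta}$, which tends to infinity. Proposition~\ref{P2} gives the bound $cn^{-\theta}$ for $\kappa_q$, the Gini index and the mean. The bound for the mean implies the one for $W$.

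\emph{Step 3: two vertical lines.} Let $\eta=\lambda^{-1/2}$ and let $s$ be either $1-\eta$ or $1+\eta$. Put
\[
v_s=\eta\,e^{-2\lambda u(s)}.
\]
Since $u(s)$ stays away from $\pi/2$, we have $nv_s\ge\lambda$. We claim that
\begin{equation}\label{lines}
\begin{aligned}
\int_{|t|\le1}|B(s+it)|^{-2}dt&\le Cnv_s,\\
\int_{|t|>1}\big(|B(s+it)|^{-2}-1\big)dt&\le Cnv_s/\lambda.
\end{aligned}
\end{equation}
For $|t|\le1$, \eqref{cos} gives $\cos u(s)-\cos u(s+it)\ge ct^2$, and so $u(s+it)\ge u(s)+ct^2$. As $u(s)$ stays away from $0$, \eqref{BR} yields
\[
|B(s+it)|^{-2}\le Cne^{-2\lambda u(s)}e^{-c\lambda t^2},\qquad|t|\le1.
\]
Integrating proves the first claim. For $|t|>1$, monotonicity gives $|B(s+it)|^{-2}\le Cne^{-2\lambda u(s)}e^{-c\lambda}$. The second claim follows from $y-1\le y\log y$ and the identity
\[
\int_{\mathbb R}\log|B(s+it)|^{-2}dt=2\pi m(2s-b)=O(\lambda^2),
\]
which one checks factor by factor.

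\emph{Step 4: the upper bound.} Define a Hilbert norm by
\[
\tn h^2=\|h\|_{1-\eta}^2/v_{1-\eta}+\|h\|_{1+\eta}^2/v_{1+\eta}.
\]
For any $y>0$, Cauchy--Schwarz on $x<y$ and on $x>y$ gives
\[
\int_1^\infty|h|\,dx\le\frac{y^\eta\|h\|_{1-\eta}+y^{-\eta}\|h\|_{1+\eta}}{\sqrt{2\eta}}.
\]
The minimum over $y$ is at most $\sqrt{2/\eta}\,(v_{1-\eta}v_{1+\eta})^{1/4}\tn h$. Since $u(1-\eta)+u(1+\eta)=2\pi\theta(b)+O(1/\lambda)$, we get
\begin{equation}\label{L1}
\int_1^\infty|h|\,dx\le Cn^{-\theta(b)}\tn h.
\end{equation}

Let $F\in\mathcal S_b(M)$. For $a\ge b$ we have $a-s\ge ca$. Apply Proposition~\ref{P1}(i), write $|B(z)|^{-2}=(|B(z)|^{-2}-1)+1$, and use \eqref{lines} and \eqref{B1}:
\[
\|x^{-a}-\Pi x^{-a}\|_s^2\le CB(a)^2\Big(\frac{nv_s}{a^2}+\frac1a\Big)\le Cv_s.
\]
Minkowski's inequality then bounds the bias:
\begin{equation}\label{bias}
\tn{\Fb-\Pi\Fb}\le C.
\end{equation}
Parts (ii) and (iii) of the proposition, with \eqref{lines}, give
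\begin{equation}\label{var}
\E\tn{\xi_X}^2\le Cn.
\end{equation}
By independence, $\E\tn{\Pi\Fb_n-\Pi\Fb}^2\le C$. Hence
\begin{equation}\label{second}
\E\Big(\int_1^\infty|\Pi\Fb_n-\Fb|\,dx\Big)^2\le Cn^{-2\theta(b)}.
\end{equation}
Together with \eqref{rearr} and \eqref{lip}, this proves the upper bounds.
\end{proof}

\section{Unknown Values For The Lowest Exponent}

The lowest exponent is not known in practice. It cannot even be estimated uniformly, since it may carry an arbitrarily small weight. Adapting to such a parameter often has a price: a logarithmic factor in pointwise curve estimation \cite{Lep}, an iterated logarithm for the tail index \cite{CK}. Here the rate is unchanged.

Fix $1<\alpha_-<\alpha_+<2$. For the grid points $b_l=\alpha_-+l/\lambda\le\alpha_+$, $l=0,1,\dots$, let $S_l$ be the function $S$ built on the nodes \eqref{nodes} with $b=b_l$, and let $r_l=n^{-\theta(b_l)}$. Following Lepski \cite{Lep}, let $\hat k$ be the largest index $k$ such that
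\begin{equation}\label{test}
\int_1^\infty|S_k-S_l|\,dx\le2Lr_l\quad\text{for all }l\le k.
\end{equation}
Let $\hat F$ be obtained from $S_{\hat k}$ by truncation and rearrangement.

\begin{theorem}\label{T2}
There are $L$, $C$ and $n_0$, depending only on $\alpha_\pm$ and $M$, such that for $n\ge n_0$ and every $\alpha\in[\alpha_-,\alpha_+]$,
\[
\sup_{F\in\mathcal S_\alpha(M)}\E W(\hat F,F)\le Cn^{-\theta(\alpha)}.
\]
\end{theorem}

The reason is that an estimator tuned $j$ grid steps below the true exponent has only a fraction $O(1/j)$ of its worst-case variance. The thresholds in \eqref{test} thus need no allowance for the number of comparisons.

\begin{proof}
Let $A=\pi\max_{[\alpha_-,\alpha_+]}\theta'$, so that $r_l\le r_{l-1}\le e^Ar_l$. Rounding $\alpha$ down to the grid enlarges the class and changes the rate by a factor of at most $e^A$. So we may assume $\alpha=b_k$. Put $\Delta_l=\int_1^\infty|S_l-\Fb|\,dx$.

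Fix $0\le j\le k$, and use the notation of the previous proof with $b=b_{k-j}$. Then $\alpha-b=j/\lambda$ and $j+1\le2\lambda$. Let $Y=X\wedge n^{2/\alpha}$, which also satisfies \eqref{env}.

\emph{Step 1: the variance.} We show that
\begin{equation}\label{varj}
\E\tn{\xi_Y}^2\le Cn/(j+1).
\end{equation}
At the point $\alpha/2+iy$ we have $\re w\ge j/(2\lambda)$ and $|w|\le1+2|y|$. By \eqref{cos},
\[
\lambda\Big(\frac\pi2-u\Big)\ge\lambda\cos u\ge\frac{j}{4(1+|y|)}.
\]
So \eqref{BR} gives $|B(\alpha/2+iy)|^2\le Ce^{-j/(2+2|y|)}$ for $|y|\le n/4$. For larger $|y|$ we use $|B|\le1$. With the substitution $p=1/(1+|y|)$,
\[
\int_{\mathbb R}\frac{|B(\alpha/2+iy)|^2}{(1+|y|)^2}dy\le C\int_0^1e^{-jp/2}dp+\frac Cn\le\frac C{j+1}.
\]
Let $z=s+it$ with $s=1\pm\eta$. If $|t|\le1$, then $|\alpha/2+iy-z|\ge c(1+|y|)$, and hence
\[
J_z(\alpha/2)\le C+C|B(z)|^{-2}/(j+1).
\]
If $|t|>1$, we use $J_z(\alpha/2)\le J_z(b/2)\le C(|B(z)|^{-2}-1)$. By \eqref{lines} and $nv_s\ge\lambda$, the integral of $J_z(\alpha/2)$ over $t$ is at most $Cnv_s/(j+1)$. Proposition~\ref{P1}(iii) now gives \eqref{varj}.

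\emph{Step 2: deviations.} Apply Proposition~\ref{P1}(iv) at $s_0=b(2-\sqrt3)/4$. The point $b-s_0$ corresponds to $w=\cos(\pi/6)$, so $B(b-s_0)\ge cn^{-1/3}$ by \eqref{BR}. Also $Y^{2s_0}\le n^{2-\sqrt3}$. Since $\frac23+2-\sqrt3<0.94$, we get $|\xi_Y^*(z)|^2\le Cn^{0.94}J_z(b/2)$. By \eqref{lines},
\[
\tn{\xi_Y}\le Cn^{0.97}\le Cn/(j+1).
\]

We use Bernstein's inequality in Hilbert space \cite[Thm.~3.4]{Pin}: if the $\zeta_i$ are independent and centered, $\|\zeta_i\|\le U$ and $\sum\E\|\zeta_i\|^2\le V$, then
\[
\PP\Big(\Big\|\sum\zeta_i\Big\|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2V+2Ux/3}\Big).
\]
For $x\ge1$ it shows that $Z=\frac1n\sum_i(\xi_{Y_i}-\E\xi_Y)$ satisfies $\PP(\tn Z\ge x)\le2e^{-cx(j+1)}$.

Outside an event of probability at most $M/n$, all $Y_i$ equal $X_i$, and then
\[
\Pi\Fb_n-\Fb=Z+\E(\xi_Y-\xi_X)+(\Pi\Fb-\Fb).
\]
The middle term has norm at most $C\sqrt{n\PP(X\ne Y)}\le C$, by \eqref{var}, \eqref{varj} and Cauchy--Schwarz. The last term is bounded by \eqref{bias}. In view of \eqref{L1}, we can therefore fix $L$ so large that, for $0\le j\le k$,
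\begin{equation}\label{dev}
\PP(\Delta_{k-j}>Lr_{k-j})\le2e^{-2(A+1)(j+1)}+M/n.
\end{equation}

\emph{Step 3: selection.} Let $T$ be the largest $j\in\{0,\dots,k\}$ with $\Delta_{k-j}>Lr_{k-j}$, and $T=-1$ if there is none. If $T<k$, the index $k-T-1$ passes the test \eqref{test}. Then $\hat k\ge k-T-1$, and
\[
\Delta_{\hat k}\le3Lr_{k-T-1}\le3L\min\{1,e^{A(T+1)}r_k\}.
\]
Summing over the values of $T$ with \eqref{dev},
\[
\E[\Delta_{\hat k};T<k]\le Cr_k+C\lambda/n\le Cr_k.
\]
In all cases $\Delta_{\hat k}\le2Lr_0+\Delta_0$. By \eqref{second}, \eqref{dev} and Cauchy--Schwarz,
\[
\E[\Delta_{\hat k};T=k]\le Cr_0\big(e^{-Ak}+n^{-1/2}\big)\le Cr_k.
\]
We conclude with \eqref{rearr}.
\end{proof}

The cut point and $M$ need not be known either. Suppose that $\Fb(x)=\int(x/x_0)^{-a}\sigma(da)$ for $x\ge x_0$, with some $x_0$ and some finite signed $\sigma$ on $[\alpha,\infty)$. If $x_n\to\infty$, the law of $X/x_n$ eventually belongs to $\mathcal S_\alpha(1)$. Applying $\hat F$ to the rescaled data and scaling back gives an error $O(x_nn^{-\theta(\alpha)})$, and $x_n$ may grow as slowly as one wishes.

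\section{A Narrower Range of Exponents is Rewarded Only Logarithmically}

One might hope that an exponent known to two or three decimals is nearly as good as a known exponent. The next result gives the value of any prior restriction of this kind.

\begin{theorem}\label{T3}
Let $K\subset(1,\infty)$ be compact, with at least two points and $\alpha=\min K<2$. Let $p$ be the probability that a planar Brownian motion started at the point $1$ reaches the line $\re z=\alpha/2$ before it meets $K$. Then
\[
\mathcal R_n(K)=n^{-p/2+o(1)}.
\]
The exponent equals $1/2$ if and only if $K$ has logarithmic capacity zero.
\end{theorem}

For the half-line $[\alpha,\infty)$ this probability is $2u(1)/\pi=2\theta(\alpha)$, which explains the arcsine in Theorem~\ref{T1}.

\begin{proof}
Take $b=\alpha$ and nodes in $K$. Estimate $\mu$ by $\max\{1,1+(\Pi\Fb_n)^*(1)\}$. Estimate $D$ by $\int_0^{1/q}(\Fb_n-q)_+dx$, which is bounded and has expected error $O(n^{-1/2})$. By \eqref{kappa} and Proposition~\ref{P1} at $z=1$,
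\begin{equation}\label{upK}
\mathcal R_n(K)\le C\,\frac{\max_K|B|+n^{-1/2}}{B(1)}.
\end{equation}

For real $a$, the Green function of the half-plane $\re z>\alpha/2$ is $\Gamma(z,a)=\log|(z+a-\alpha)/(z-a)|$. Thus $-\log|B(z)|=\sum_j\Gamma(z,a_j)$. If $K$ is infinite, take as nodes the Fekete points, which minimize $\sum_{i\ne j}\Gamma(a_i,a_j)$ over $K^m$. Write the minimum as $m(m-1)V_m$.

We use the following classical facts \cite{Tsu,ST,PS}. The sequence $V_m$ increases to the least Green energy $V$ of a probability measure on $K$, and $V<\infty$ exactly when $K$ has positive capacity. In that case the minimizing measure $\nu$ is unique, the empirical measures of the Fekete points converge weakly to $\nu$, and the potential $\int\Gamma(z,a)\nu(da)$ is at most $V$ everywhere. For $z\notin K$, this potential is $V$ times the probability that Brownian motion from $z$ meets $K$ before leaving the half-plane.

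Adding a point $a\in K$ to the nodes gives
\[
m(m-1)V_m+2\sum_j\Gamma(a,a_j)\ge(m+1)mV_m,
\]
and so $\max_K|B|\le e^{-mV_m}$.

Suppose that $V<\infty$. The potential is positive at $1$, so $p<1$. Weak convergence gives $B(1)=e^{-mV(1-p)+o(m)}$. Each $a_j$ minimizes $\sum_{i\ne j}\Gamma(\cdot,a_i)$ on $K$. Averaging against $\nu$ shows that this minimum is at most $(m-1)V$. Hence $|B'(a_j)|\ge e^{-mV}/(2a_j-\alpha)$ and $\Lambda\le2me^{mV}$. With $m=\lceil(\log n)/(2V)\rceil$, both \eqref{upK} and Proposition~\ref{P2} give $n^{-p/2+o(1)}$.

Suppose now that $K$ has capacity zero, so that $p=1$. If $K$ is finite, use all its points as nodes, and \eqref{upK} is $O(n^{-1/2})$. Otherwise take $m=\lceil\epsilon\log n\rceil$. Since $V_m\to\infty$, eventually $\max_K|B|\le n^{-1/2}$, while $B(1)\ge(\alpha-1)^m$. As $\epsilon>0$ is arbitrary, $\mathcal R_n(K)\le n^{-1/2+o(1)}$.

For the converse, mix two Pareto laws of the class with weights $t$ and $1-t$. The share $\kappa_q$ is continuous in $t$, and it is not constant because it equals $q^{1-1/a}$ for the exponent $a$. Choose $0<t_0<t_1<1$ with different shares, and cut $[t_0,t_1]$ into $\lceil C\sqrt n\rceil$ equal steps. For $C$ large each step has $\chi^2$ divergence at most $1/(2n)$, and some step changes $\kappa_q$ by at least $cn^{-1/2}$. The two-point bound gives $\mathcal R_n(K)\ge cn^{-1/2}$.
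\end{proof}

For $K=[\alpha,\alpha+\delta]$ and $\delta\to0$, we have $V=\log(1/\delta)+O(1)$, and the potential at $1$ tends to $\Gamma(1,\alpha)=\log\frac1{\alpha-1}$. The optimal exponent is therefore
\[
\frac12-\big(1+o(1)\big)\frac{\log\frac1{\alpha-1}}{2\log\frac1\delta}.
\]
To halve the gap to the parametric exponent, one must double the number of decimals to which the tail exponent is known.

\section{Conclusion and the Limits of Extrapolation}

The proposal of \cite{TD} can be carried out, and its accuracy is now known up to constants. By \eqref{lipN}, it also supplies the adjustment for size that is called for there. From one sample, the concentration expected in a population of any size $N$, however large, is estimated to within $O(n^{-\theta})$. Units of different sizes can then be compared at a common size.

The lower bound supports the skepticism of \cite{TD} as well. At $\alpha=1.1$, dividing the worst-case error by ten takes about $10^5$ times more data, even with the best method. These statements concern rates. We have not optimized the constants or studied performance at moderate sample sizes.

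\subsection{Earlier methods and borrowed tools}

Under a bound on the $\alpha$-th moment alone, $n^{-\gamma}$ is the optimal rate for the mean \cite{DLLO}; see \cite{PZ} for sharp constants. The slow convergence of the empirical Gini index and Lorenz curve under infinite variance is described in \cite{FTC,IQP}. Root-$n$ accuracy is available if the law is exactly Pareto \cite{FTC}.

The closest methods to ours fit one Pareto tail to the $k$ largest observations \cite{Peng,CF}. For the mean, their error is of order $k^{-1/2}(k/n)^\gamma$, where $k$ is limited by a second-order condition on the tail. A polynomial gain over $n^{-\gamma}$ requires the tail to approach a pure power at a polynomial speed, and the bias correction of \cite{BMNY} also assumes this. Mixtures need not behave so. A uniformly distributed exponent gives $\Fb(x)\asymp x^{-\alpha}/\log x$, for which the condition allows only $k=O(\log^2n)$. To our knowledge, no exponent above $\gamma$ was known for the class \eqref{mix}.

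Several ideas used here come from elsewhere. That two-point bounds and linear estimators match for linear functionals on convex classes is the theme of Donoho and Liu \cite{DL} and of Polyanskiy and Wu \cite{PW}. The latter also use complex analysis to find rates in problems about unseen species. Their theorem reduces the case of the mean, for known $\alpha$, to an extremal problem, but does not evaluate it. Brown and Grabovsky \cite{BG} found an arcsine exponent in a related deterministic problem, the extrapolation of a completely monotone function from an interval to a point. The description of least squares projections by rational interpolation goes back to Walsh \cite{Wal}, and the rule \eqref{test} is Lepski's.

\subsection{What If the Tail Is Not a Mixture?}

The estimator $\hat F$ relies on \eqref{mix}, and its guarantee is lost when \eqref{mix} fails. It can be protected at little cost. Let $X^+=\max(1,X_1,\dots,X_n)$ and $\beta=A'\sqrt{(\log n)/n}$. Before truncation and rearrangement, clip $S_{\hat k}(x)$ to the interval with endpoints
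\begin{align*}
S^-(x)&=\big(\Fb_n(x)^{1/2}-\beta\big)_+^2,\\
S^+(x)&=\big(\Fb_n(x)^{1/2}+\beta\big)^2\min\{1,(X^+/x)^{\alpha_-}\}.
\end{align*}
Call the resulting law $\check F$.

\begin{proposition}
Let $A'$ be large enough, depending on $\alpha_-$. For all large $n$ and every $\alpha\in[\alpha_-,\alpha_+]$:

(i) $\E W(\check F,F)\le Cn^{-\gamma}\log n$ for every law satisfying \eqref{env};

(ii) $\E W(\check F,F)\le Cn^{-\theta(\alpha)}$ if $F\in\mathcal S_\alpha(M)$ with $\sigma\ge0$.
\end{proposition}

\begin{proof}
The interval contains $\Fb_n(x)$, and its length is at most
\[
4\beta\Fb_n(x)^{1/2}+\beta^2\min\{1,(X^+/x)^{\alpha_-}\}.
\]
We have $\E\Fb_n^{1/2}\le\min\{\Fb^{1/2},\sqrt n\,\Fb\}$ and $\E X^+\le Cn^{1/\alpha}$. So the expected integral of the length is at most $Cn^{-\gamma}\log n$. Also
\[
\E W(F_n,F)\le\int_0^\infty\min\{(\Fb/n)^{1/2},2\Fb\}\,dx\le Cn^{-\gamma}.
\]
This proves (i).

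By the relative deviation inequalities of Vapnik and Chervonenkis \cite[Thm.~5.1]{BBL}, the event $E=\{\sup|\Fb_n^{1/2}-\Fb^{1/2}|>\beta\}$ has probability at most $8(2n+1)e^{-n\beta^2/4}$. If $\sigma\ge0$, then $x^{\alpha_-}\Fb(x)$ is nonincreasing on $[1,\infty)$. Outside $E$ we therefore have $S^-\le\Fb\le S^+$ everywhere, and clipping can only reduce the error. On $E$ the clipped value lies between $S_{\hat k}$ and $\Fb_n$, so the added expected error is at most
\[
\int_0^\infty2\min\{\PP(E),\Fb\}\,dx\le C\,\PP(E)^\gamma.
\]
This is $O(n^{-1/2})$ for large $A'$, and (ii) follows from the proof of Theorem~\ref{T2}.
\end{proof}

A single procedure is thus within a logarithm of the sample rate for every tail bounded by a power, and has the optimal, polynomially faster rate for every stochastic exponent in the stated range.

\end{document}
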